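\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathcal{E}}
\newcommand{\El}{\mathcal{E}_{\rm lin}}
\newcommand{\re}{\operatorname{Re}}


\begin{document}

\title[Optimal bilinear stabilization]{Optimal decay rates for the feedback stabilization of conservative bilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the feedbacks $p_r=-\langle By,y\rangle/\|y\|^r$, $0\le r\le 2$, can stabilize the system $y'=Ay+pBy$, where $A$ is skew-adjoint and $B$ is bounded and nonnegative. Each polynomial decay rate, uniform on bounded sets of $D(A)$, is shown to be equivalent to a linear weak observability inequality with a source term. The decay exponent of the normalized feedback $p_2$ lies between $1/2$ and $3/2$ times that of linear damping, and both constants are attained. For two wave equations with a small constant coupling, controlled from a region that observes the scalar wave equation, the exact energy decay rates of $p_0,p_1,p_2$ are $t^{-1},t^{-2},t^{-3/2}$. For the wave equation controlled on one half of a square they are $t^{-1},t^{-2},t^{-5/3}$. In both examples, generic data in $D(A)$ do not decay with any larger exponent.
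\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

When the shape of a damper is fixed and only its gain can be adjusted, a vibrating structure is described by a bilinear system
\begin{equation}\label{SS}
y'(t)=Ay(t)+p(t)By(t),\quad y(0)=y_0,
\end{equation}
with a scalar control $p$. Throughout this paper, the state space $H$ is a complex Hilbert space, $A$ is skew-adjoint, and $B$ is bounded, self-adjoint and nonnegative. We consider the feedback laws
$$
p_r(t)=-\frac{\langle By(t),y(t)\rangle}{\|y(t)\|^r}\,{\bf 1}_{\{y(t)\neq0\}},\quad 0\le r\le 2,
$$
which include the quadratic control $p_0$ and the normalized control $p_2$. With $\|y\|_{D(A)}=\|y\|+\|Ay\|$, we measure their performance by
$$
\E_r(t)=\sup\big\{\|y(t)\|^2:\ y \mbox{ solves (\ref{SS}) with } p=p_r,\ \|y_0\|_{D(A)}\le 1\big\}.
$$
We denote by $\El(t)$ the same quantity for the linear damping $p\equiv-1$.

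The quadratic control goes back, in this setting, to Ball and Slemrod \cite{BS}. Under exact observability, $p_0$ gives $\|y(t)\|^2=O(1/t)$ (see \cite{Be,O1}) and $p_2$ gives exponential decay (see \cite{O2}). Ammari and Ouzahra \cite{AO} considered weaker assumptions, such as
\begin{equation}\label{weak}
\int_0^T\langle Be^{tA}z,e^{tA}z\rangle\,dt\ge\delta\|z\|_L^2,\quad\forall z\in D(A),\qquad\mbox{where } [D(A),L]_\theta=H.
\end{equation}
For two coupled wave equations they give the energy decay rates $t^{-1/3}$ for $p_0$ and $t^{-1}$ for $p_2$. For a wave equation without geometric condition they give $(\ln t)^{-2}$. Lower bounds are not discussed there.

More is known for linear damping. Polynomial rates are characterized by resolvent bounds \cite{BT}. Sufficient conditions of observability type are given in \cite{AL,CPSST}, and \cite{AT2} passes from weak observability to decay and back, with a loss in the rate. Exact rates for damping in a strip are obtained in \cite{AL,St,Kl,DK}. For nonlinear damping, Paunonen and Seifert \cite{PS} recover the linear rates for monotone feedbacks that are close to linear near the origin, a class which does not contain the laws $p_r$. For coupled waves with a pointwise nonlinear damping, Daoulatli \cite{Da} obtains rates up to the linear one, $t^{-1}$.

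In this paper, we determine how far the estimates of \cite{AO} can be improved. We give a weak observability inequality which is necessary and sufficient for $\E_r$ to decay at a prescribed polynomial rate (Theorem \ref{char}). We prove lower bounds, both uniform and for generic initial data, when suitable quasimodes exist (Theorem \ref{low}). We also show that $p_2$ multiplies the decay exponent of linear damping by a factor in $[1/2,3/2]$ (Theorem \ref{comp}).

Under (\ref{weak}) alone, the exponent of \cite{AO} for $p_0$ is optimal, and the one stated there for $p_2$ is too large (Remark \ref{diag}). For the wave models of \cite{AO}, on the other hand, the true rates can be much better:

\medskip
\begin{center}
\begin{tabular}{l|cc|c|ccc}
 & \multicolumn{2}{c|}{bounds in \cite{AO}} & linear & \multicolumn{3}{c}{exact rates}\\
 & $p_0$ & $p_2$ & damping & $p_0$ & $p_1$ & $p_2$\\ \hline
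\rule{0pt}{11pt}coupled waves & $t^{-1/3}$ & $t^{-1}$ & $t^{-1}$ & $t^{-1}$ & $t^{-2}$ & $t^{-3/2}$\\
waves on a square & $(\ln t)^{-2}$ & $(\ln t)^{-2}$ & $t^{-4/3}$ & $t^{-1}$ & $t^{-2}$ & $t^{-5/3}$
\end{tabular}
\end{center}
\medskip

\noindent In the first line the coupling is a small nonzero constant, and the control region observes the scalar wave equation. In the second line the damping coefficient is the characteristic function of one half of the square. In both cases $p_2$ is strictly faster than linear damping, and the best law of the family is $p_1$. The first line shows that the factor $3/2$ is attained.

The next section contains the abstract results. The third section treats the two wave models, for all $r\in[0,2]$.

\section{Decay estimates and lower bounds}

We fix $r\in[0,2]$ and use the following notation:

\medskip

$\bullet$ $q=2-r$ and $G=B^{1/2}$,

$\bullet$ $|F|_\alpha=\big(\frac1T\int_0^T\|F(t)\|^\alpha dt\big)^{1/\alpha}$ for a function $F$ on $[0,T]$,

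$\bullet$ $C,c$ are positive constants which may change from line to line, and $\asymp$ denotes a two-sided bound with such constants (for $t\ge1$, when it concerns functions of time).

\medskip

For $y_0\ne0$, the system (\ref{SS}) controlled by $p_r$ reads
\begin{equation}\label{CL}
y'=Ay-\rho By,\qquad \rho=\eta^{-r}\|Gy\|^2,\qquad \eta=\|y\|.
\end{equation}

\subsection{Preliminary}

\begin{lem}\label{basic}
Let $0<\|y_0\|_{D(A)}\le R$. Then (\ref{CL}) has a unique global classical solution. It does not vanish, and it satisfies
\begin{equation}\label{id}
\|Gy\|^4=\eta^{4-q}\Big(-\frac{\eta'}{\eta}\Big),\qquad
\|\rho Gy\|^{4/3}=\eta^{\frac{4+q}{3}}\Big(-\frac{\eta'}{\eta}\Big),\qquad
\rho^2=\eta^{q}\Big(-\frac{\eta'}{\eta}\Big).
\end{equation}
Moreover, there is $M=M(R,\|B\|)$ such that
\begin{equation}\label{reg}
\sup_{t\ge0}\big(\|y(t)\|_{D(A)}+\|y'(t)\|\big)+\int_0^\infty\rho\,\|Gy'\|^2dt\le M,
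\end{equation}
and if $q>0$ we have
\begin{equation}\label{triv}
\|y(t)\|^2\ge\big(\|y_0\|^{-q}+q\|B\|^2t\big)^{-2/q},\quad\forall t\ge0.
\end{equation}
\end{lem}

\begin{proof}
The map $y\mapsto\|y\|^{-r}\|Gy\|^2By$ is $C^1$ in the real sense away from $0$, with a derivative of size $O(\|y\|^q)$. Hence it is Lipschitz on bounded sets, and there is a unique maximal mild solution. This solution satisfies $\eta\eta'=-\rho\|Gy\|^2$, which gives (\ref{id}) and
\begin{equation}\label{logd}
0\le-\eta'/\eta\le\|B\|^2\eta^q .
\end{equation}
Thus $y$ is global, it does not vanish, and (\ref{triv}) holds.

By \cite[Chapter 6, Theorem 1.5]{Pa} and its proof, $y$ is classical and $y'$ is a mild solution of the differentiated equation. Setting $D=\|Gy\|^2$, we get
$$
\frac{d}{dt}\|y'\|^2=-2\rho\|Gy'\|^2-\rho'D',\qquad \rho'=\eta^{-r}\Big(D'-rD\frac{\eta'}{\eta}\Big).
$$
Completing the square in $D'$ and using (\ref{logd}), we find
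$$
-\rho'D'\le\frac{r^2}{4}\,\eta^{-r}D^2\Big(\frac{\eta'}{\eta}\Big)^2\le\|B\|^4R^{2q}\,(-\eta\eta').
$$
We integrate in time. Since $\|y'-Ay\|\le\|B\|^2R^{1+q}$, this yields (\ref{reg}).
\end{proof}

\begin{lem}\label{half}
Let $\sigma>0$ and let $\eta$ be continuous, positive and nonincreasing on $[0,\infty)$. Suppose that $\eta(t+\tau)\ge\eta(t)/2$ implies $\tau\le C_1\eta(t)^{-\sigma}$. Then $t\,\eta(t)^\sigma\le C_1/(1-2^{-\sigma})$ for all $t\geq 0$.
\end{lem}

\begin{proof}
Let $t_j$ be the first time at which $\eta=2^{-j}\eta(0)$. By assumption these times are finite and $t_{j+1}-t_j\le C_1\eta(t_j)^{-\sigma}$. For $t\in[t_j,t_{j+1}]$, summation gives $t\le C_1(1-2^{-\sigma})^{-1}\eta(t_j)^{-\sigma}$, and $\eta(t)\le\eta(t_j)$.
\end{proof}

The next lemma turns decay of the nonlinear system into a linear inequality. It is in the spirit of Haraux's equivalence between exponential stability and observability \cite{Ha}.

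\begin{lem}\label{dual}
Let $k\ge1$ and $T>0$ satisfy $\E_r(T)\le(2k)^{-2}$. Let $u,f\in C([0,T];H)$, and let $z$ be a classical solution of $z'=Az+Gu+f$ with $\|z(0)\|_{D(A)}\le k\|z(0)\|$. Then
\begin{equation}\label{dualineq}
\|z(0)\|\le4\Big((Tk^{-q})^{1/4}|Gz|_4+(T^3k^q)^{1/4}|u|_{4/3}+T|f|_1\Big).
\end{equation}
\end{lem}

\begin{proof}
By homogeneity we may assume that $\|z(0)\|=1/k$. Let $N$ be the sum of the first two terms in the bracket, $F=T|f|_1$ and $Z=\max_{[0,T]}\|z\|$. The energy identity for $z$ gives
$$
Z^2\le k^{-2}+2T|Gz|_4|u|_{4/3}+2ZF\le k^{-2}+N^2+2ZF,
$$
so that $Z\le k^{-1}+N+2F$.

Let $y$ solve (\ref{CL}) with $y_0=z(0)$. Since $\|y_0\|_{D(A)}\le1$, we have $\|y(T)\|\le1/(2k)$. Integration of (\ref{id}) gives
$$
\|Gy\|_{L^4(0,T)}\le k^{-1+q/4},\qquad\|\rho Gy\|_{L^{4/3}(0,T)}\le k^{-1-q/4}.
$$
As $A$ is skew-adjoint,
\begin{equation}\label{pair}
\frac{d}{dt}\langle z,y\rangle=\langle u,Gy\rangle+\langle f,y\rangle-\langle Gz,\rho Gy\rangle .
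\end{equation}
Integrating over $[0,T]$ and using H\"older's inequality, we obtain $k^{-2}\le k^{-1}(Z/2+N+F)$. With the bound on $Z$, this gives $k^{-1}\le3N+4F$.
\end{proof}

\subsection{A necessary and sufficient condition}

By a \emph{trajectory} on $[0,T]$ we mean a classical solution of the linear equation
$$
z'=Az+Gu,\qquad u\in C([0,T];H).
$$
We say that it is \emph{$k$-regular} if, for all $t\in[0,T]$,
$$
\tfrac12\|z(0)\|\le\|z(t)\|\le\|z(0)\|\quad\mbox{and}\quad\|z(t)\|_{D(A)}+\|z'(t)\|\le k\|z(0)\|.
$$
We consider the inequality
\begin{equation}\label{obs}
\|z(0)\|\le C\Big(k^{\frac{\sigma-q}{4}}\,|Gz|_4+k^{\frac{3\sigma+q}{4}}\,|u|_{4/3}\Big).
\end{equation}
As in \cite{AT1,AT2}, the observation time will depend on the frequency $k$.

\begin{thm}\label{char}
For every $\sigma>0$, the following assertions are equivalent:
\begin{enumerate}
\item[(a)] $\E_r(t)=O(t^{-2/\sigma})$ as $t\to+\infty$.
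\item[(b)] There is $C>0$ such that, for each $k\ge1$, there is $T\in(0,Ck^\sigma]$ for which (\ref{obs}) holds for all trajectories on $[0,T]$ with $\|z(0)\|_{D(A)}\le k\|z(0)\|$.
\item[(c)] The same as (b), for $k$-regular trajectories only.
\item[(d)] For each $R>0$ there is $C_R$ such that the solutions of (\ref{CL}) with $\|y_0\|_{D(A)}\le R$ satisfy $\|y(t)\|^2\le C_R\,t^{-2/\sigma}$ for all $t>0$.
\end{enumerate}
\end{thm}

\begin{proof}
If (a) holds, Lemma \ref{dual} applies with $T=Ck^\sigma$ and $f=0$, which gives (b). The implications (b)$\Rightarrow$(c) and (d)$\Rightarrow$(a) are immediate.

Assume (c), and let $0<\|y_0\|_{D(A)}\le R$. Suppose that $\eta(t+\tau)\ge\eta(t)/2$. Put $\ell=\eta(t)$ and $k=2M/\ell\ge2$, with $M$ as in (\ref{reg}), and let $T$ be given by (c). On each interval $I\subset[t,t+\tau]$ of length $T$, the solution $y$ is a $k$-regular trajectory with $u=-\rho Gy$. Let $d_I$ be the mean value of $-\eta'/\eta$ over $I$. By (\ref{id}), we have on $I$
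$$
|Gy|_4\le\ell^{1-q/4}d_I^{1/4},\qquad|u|_{4/3}\le\ell^{1+q/4}d_I^{3/4}.
$$
Since $k\ell=2M$, the inequality (\ref{obs}) gives
$$
1\le C_R\big((k^\sigma d_I)^{1/4}+(k^\sigma d_I)^{3/4}\big),
$$
and therefore $d_I\ge c_Rk^{-\sigma}$. Summing over $\lfloor\tau/T\rfloor$ consecutive intervals, we get $c_Rk^{-\sigma}(\tau-T)\le\ln2$. Hence $\tau\le C_R\ell^{-\sigma}$, and (d) follows from Lemma \ref{half}.
\end{proof}

\subsection{Lower bounds}

For linear damping, lower bounds are classically obtained from quasimodes (see \cite{AL,Kl}), and the uniform boundedness principle transfers them to individual solutions. That principle does not apply to the nonlinear flow of (\ref{CL}). We will instead show that fast decay of one solution imposes a linear condition on its initial state.

\begin{thm}\label{low}
Let $\sigma>0$, and let $\lambda_n\ge1$ be a nondecreasing sequence tending to $+\infty$. Suppose that there are $w_n\in D(A)$ and $u_n,f_n\in H$ such that:
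\begin{enumerate}
\item[(i)] $\|w_n\|=1$ and $(i\lambda_n-A)w_n=Gu_n+f_n$,
\item[(ii)] $\|Gw_n\|\le C\lambda_n^{-\frac{\sigma-q}{4}}$, $\ \|u_n\|\le C\lambda_n^{-\frac{3\sigma+q}{4}}$ and $\ \|f_n\|\le C\lambda_n^{-\sigma}$.
\end{enumerate}
Then we have:
\begin{enumerate}
\item If $\lambda_{n+1}/\lambda_n$ is bounded, then $\E_r(t)\ge c\,t^{-2/\sigma}$ for all $t\ge1$.
\item If $\sigma>\max\{q,r/3\}$, then for all $y_0$ in a dense $G_\delta$ subset of $D(A)$ the solution of (\ref{CL}) satisfies
$$
\limsup_{t\to+\infty}\,t^{\gamma}\|y(t)\|^2=+\infty,\quad\forall\gamma>2/\sigma.
$$
\end{enumerate}
\end{thm}

\begin{proof}
By (i) and (ii), $\|w_n\|_{D(A)}\le C_1\lambda_n$ for some $C_1\ge1$. The function $z_n(t)=e^{i\lambda_nt}w_n$ solves $z_n'=Az_n+e^{i\lambda_nt}(Gu_n+f_n)$.

\medskip

{\it Proof of the first assertion.} Take $k=C_1\lambda_n$ and $T=\varepsilon\lambda_n^\sigma$. For $z=z_n$, the right-hand side of (\ref{dualineq}) is at most $C(\varepsilon^{1/4}+\varepsilon^{3/4}+\varepsilon)$. We fix $\varepsilon>0$ so that this is less than $1$. Then the hypothesis of Lemma \ref{dual} must fail, that is,
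$$
\E_r(\varepsilon\lambda_n^\sigma)>(2C_1\lambda_n)^{-2}.
$$
For $t\ge1$, the first $n$ such that $\varepsilon\lambda_n^\sigma\ge t$ satisfies $\lambda_n\le Ct^{1/\sigma}$. The assertion follows because $\E_r$ is nonincreasing.

\medskip

{\it Proof of the second assertion.} Let $y_0\in D(A)\setminus\{0\}$ be such that $\|y(t)\|^2=O(t^{-\gamma})$ for some $\gamma>2/\sigma$. We claim that
\begin{equation}\label{claim}
\lambda_n|\langle w_n,y_0\rangle|=O(\lambda_n^{-\delta})\quad\mbox{for some }\delta>0.
\end{equation}
In the proof of this claim, the constants may depend on $y_0$ but not on $n$.

Choose $s,s'$ with $\max\{q,r/3,2/\gamma\}<s<s'<\sigma$, so that $\eta(t)\le C(1+t)^{-1/s}$. Write $\lambda=\lambda_n$. For large $n$ there is $T>0$ with $\eta(T)=\lambda^{-s'/s}$, and then $1+T\le C\lambda^{s'}$. Put
$$
g=Gy,\qquad \mathcal I(F)=\lambda\Big\|\int_0^Te^{-i\lambda t}F(t)\,dt\Big\|.
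$$
Integrating (\ref{pair}) with $z=z_n$, we get
\begin{equation}\label{three}
\lambda|\langle w_n,y_0\rangle|\le\lambda^{1-s'/s}+\|f_n\|\,\mathcal I(y)+\|Gw_n\|\,\mathcal I(\rho g)+\|u_n\|\,\mathcal I(g).
\end{equation}
An integration by parts gives $\mathcal I(F)\le2\sup\|F\|+\int_0^T\|F'\|dt$. Thus, by (\ref{reg}),
$$
\mathcal I(y)\le C\lambda^{s'}.
$$

By Lemma \ref{basic}, the function $\omega=\rho^{1/2}(\|g\|+\|g'\|)$ belongs to $L^2(0,\infty)$. The formula for $\rho'$ and (\ref{logd}) give $|\rho'|\,\|g\|\le2\rho\|g'\|+C\rho\|g\|$, so that $\|(\rho g)'\|\le C\rho^{1/2}\omega$. Moreover, by the last identity in (\ref{id}),
$$
\Big(\int_0^T\rho\,dt\Big)^2\le\ln\frac{\eta(0)}{\eta(T)}\int_0^T\eta^qdt\le C(1+T)^{1-q/s}\ln\lambda\le C\lambda^{s'-q}\ln\lambda .
$$
The Cauchy--Schwarz inequality then yields
$$
\mathcal I(\rho g)\le C+C\Big(\int_0^T\rho\,dt\Big)^{1/2}\le C\lambda^{\frac{s'-q}{4}}\ln\lambda .
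$$

For $\mathcal I(g)$, we integrate by parts only where $g$ is not small. For $d>0$, let $g_d=\|g\|^2g/(d^2+\|g\|^2)$. Then
$$
\|g-g_d\|\le d,\qquad\|g_d\|\le\|g\|,\qquad\|g_d'\|\le\frac{3\|g\|^2\|g'\|}{d^2+\|g\|^2}\le\frac2d\,\eta^{r/2}\omega .
$$
On $I_j=[2^j-1,2^{j+1}-1]\cap[0,T]$ we have $\eta\le C2^{-j/s}$, and hence
$$
\lambda\Big\|\int_{I_j}e^{-i\lambda t}g\,dt\Big\|\le C\Big(\lambda2^jd+1+d^{-1}2^{j(\frac12-\frac{r}{2s})}\Big).
$$
For the best choice of $d$, the right-hand side is at most $C\lambda^{1/2}2^{j(\frac34-\frac r{4s})}$, where $\frac34-\frac r{4s}>0$. Summing over $2^j\le1+T$, we obtain
$$
\mathcal I(g)\le C\lambda^{1/2}(1+T)^{\frac34-\frac r{4s}}\le C\lambda^{\frac12+\frac{3s'-r}{4}}=C\lambda^{\frac{3s'+q}{4}} .
$$
Since $s<s'<\sigma$, these three bounds, together with (ii) and (\ref{three}), prove (\ref{claim}).

Now consider the linear forms $y_0\mapsto\lambda_n\ln\lambda_n\,\langle y_0,w_n\rangle$ on $D(A)$. Testing them on $w_n$ shows that their norms are at least $C_1^{-1}\ln\lambda_n$. By the Banach--Steinhaus theorem, they form an unbounded sequence at every point of a dense $G_\delta$ set. At such a point (\ref{claim}) fails, which proves the assertion.
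\end{proof}

\subsection{Comparison with linear damping}

Let $\gamma_2\in[0,+\infty]$ be the supremum of the $\gamma\geq 0$ such that $\E_2(t)=O(t^{-\gamma})$. We define $\gamma_{\rm lin}$ in the same way from $\El$.

\begin{thm}\label{comp}
Let $\sigma,\nu>0$.
\begin{enumerate}
\item If $\E_r(t)=O(t^{-2/\sigma})$, then $\El(t)=O\big(t^{-4/(3\sigma+q)}\big)$.
\item If $\El(t)=O(t^{-2/\nu})$, then $\E_r(t)=O\big(t^{-2/(2\nu+q)}\big)$.
\end{enumerate}
In particular,
\begin{equation}\label{factor}
\tfrac12\,\gamma_{\rm lin}\le\gamma_2\le\tfrac32\,\gamma_{\rm lin}.
\end{equation}
\end{thm}

\begin{proof}
{\it Proof of the first assertion.} Let $\lambda\in\mathbb R$, let $w\in D(A)$ with $\|w\|=1$, and put $f=(i\lambda-A+B)w$ and $k=2+\|B\|+|\lambda|$. Suppose that $\|f\|\le1$. Then $\|w\|_{D(A)}\le k$ and $\|Gw\|^2=\re\langle f,w\rangle\le\|f\|$. We apply Lemma \ref{dual} with $T=Ck^\sigma$, $z=e^{i\lambda t}w$ and $u=-Gz$, and find
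$$
1\le C\big(k^{\frac{3\sigma+q}{4}}\|f\|^{1/2}+k^\sigma\|f\|\big).
$$
Hence in all cases $\|f\|\ge ck^{-\alpha}$, where $\alpha=(3\sigma+q)/2$.

Since $A-B$ generates a contraction semigroup, any spectral point on $i\mathbb R$ would be an approximate eigenvalue. So there is none, and $\|(i\lambda-A+B)^{-1}\|=O(|\lambda|^{\alpha})$. For a bounded semigroup on a Hilbert space, these two properties imply $\|e^{t(A-B)}(A-B)^{-1}\|=O(t^{-1/\alpha})$ by \cite[Theorem 2.4]{BT}. This proves the assertion.

\medskip

{\it Proof of the second assertion.} Let $k\ge1$, and choose $T=Ck^\nu$ such that $\El(T)\le(2k)^{-2}$. Let $z$ be a $k$-regular trajectory with $\|z(0)\|=1$, and let $w(t)=e^{t(A-B)}z(0)$. Then $\|w(T)\|\le1/2$, $\|Gw\|\le\|G\|$ and $\int_0^T\|Gw\|^2dt\le1/2$. Thus $|Gw|_{4/3}\le T^{-1/2}$ and $|Gw|_4\le CT^{-1/4}$. Integrating $\frac d{dt}\langle z,w\rangle=\langle u-Gz,Gw\rangle$, we obtain
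$$
\tfrac12\le T^{1/2}|Gz|_4+CT^{3/4}|u|_{4/3}.
$$
This implies (\ref{obs}) with $\sigma=2\nu+q$, and Theorem \ref{char} applies.
\end{proof}

\begin{rem}\label{diag}
The upper constant in (\ref{factor}) is attained in Theorem \ref{coupled} below. For the lower one, take $H=\ell^2$, $Ae_n=ine_n$ and $Be_n=n^{-\nu}e_n$, $n\ge1$. Then $\El(t)\asymp\sup_nn^{-2}e^{-2tn^{-\nu}}\asymp t^{-2/\nu}$. Theorem \ref{comp}, and Theorem \ref{low} with $w_n=e_n$ and $u_n=f_n=0$, give $\E_r(t)\asymp t^{-2/(2\nu+q)}$.

This example satisfies (\ref{weak}) with $\|z\|_L=\|Gz\|$ and $\theta=2/(2+\nu)$, and we have
$$
\E_0(t)\asymp t^{-\frac{\theta}{2-\theta}},\qquad\E_2(t)\asymp t^{-\frac{\theta}{2(1-\theta)}} .
$$
So the exponent $\theta/(2-\theta)$ of \cite[Theorem 2.1]{AO} is optimal. The exponent $\theta/(1-\theta)$ stated in \cite[Theorem 2.2]{AO} cannot hold in general; the recurrence in its proof yields half of that value. We do not use the results of \cite{AO}.
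\end{rem}

\subsection{The case of second order systems}

Let $X$ be a Hilbert space. Let $P\ge c>0$ be a self-adjoint operator on $X$ with compact resolvent, and let $G_0$ be bounded, self-adjoint and nonnegative. We take $H=D(P^{1/2})\times X$, with
\begin{equation}\label{second}
\begin{gathered}
\|(v_1,v_2)\|^2=\|P^{1/2}v_1\|^2+\|v_2\|^2,\\
A(v_1,v_2)=(v_2,-Pv_1),\qquad G(v_1,v_2)=(0,G_0v_2).
\end{gathered}
\end{equation}
Given mutually orthogonal projections $\Pi_n$ on $X$ with sum $I$, real numbers $\mu_n$ and a bounded operator $J$ on $X$, we set
$$
[f]_\mu^2=\sum_n\frac{\|\Pi_nJf\|^2}{1+|\mu-\mu_n|}.
$$

\begin{prop}\label{stat}
Let $m\ge-1$. Suppose that, for some choice of $(\Pi_n,\mu_n,J)$,
\begin{equation}\label{res}
\|v\|\le C\Big(h^{-\frac{3+m}{2}}\|G_0v\|+h^{\frac{1+m}{2}}[f]_\mu+\|g\|\Big)
\end{equation}
whenever $0<h\le\frac14$, $\mu\in\mathbb R$ and $(P-\mu)v=G_0f+g$. Then the assertions of Theorem \ref{char} hold with
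\begin{equation}\label{sigma}
\sigma=\max\Big\{2-r,\ \frac{4+2m+r}{5+2m}\Big\}.
\end{equation}
Moreover, the hypothesis holds with $m=-1$ if
\begin{equation}\label{hautus}
\|v\|\le C\big(\|(P-\mu)v\|+\|G_0v\|\big),\quad\forall\mu\in\mathbb R,\ \forall v\in D(P).
\end{equation}
\end{prop}

\begin{proof}
We check assertion (c) by a cutoff and a Fourier transform in time, as in \cite{BZ,Mi}. The weight in $[f]_\mu$ will allow us to measure the source in $L^{4/3}$.

Put $\vartheta=\max\{1-q,0\}/(5+2m)$, so that $\sigma=q+2(3+m)\vartheta\ge1$. For $k\ge1$, let $h=k^{-\vartheta}/4$. Then
\begin{equation}\label{h}
h^{-\frac{3+m}{2}}\asymp k^{\frac{\sigma-q}{4}}\le k,\qquad k\,h^{\frac{1+m}{2}}\le Ck^{\frac{3\sigma+q}{4}},
\end{equation}
and the last bound is two-sided when $q\le1$.

Let $T=N^2k$ and $K=Nk$, where $N\ge1$ will be fixed at the end; until then the constants do not depend on $N$ or $k$. A $k$-regular trajectory with $\|z(0)\|=1$ has the form $z=(\phi,\phi')$, with $\phi''+P\phi=G_0u_2$, where $u=(u_1,u_2)$. Fix a nonzero $\zeta_0\in C_c^\infty((0,1);[0,1])$, and put
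$$
\zeta(t)=\zeta_0(t/T),\quad\Phi=\zeta\phi,\quad U=\zeta u_2,\quad g=2\zeta'\phi'+\zeta''\phi .
$$
Then $\Phi''+P\Phi=G_0U+g$, and
$$
\|\Phi(t)\|+\|\Phi'(t)\|\le C,\quad|g|_2\le\frac CT,\quad|\Phi''|_2\le Ck,\quad|G_0\Phi'|_2\le|Gz|_4+\frac CT .
$$
Multiplying the equation by $\Phi$ gives $|P^{1/2}\Phi|_2^2\le|\Phi'|_2^2+C|u|_{4/3}+C/T$. Since $\|z(t)\|\ge1/2$, we also have $|P^{1/2}\Phi|_2^2+|\zeta\phi'|_2^2\ge c$. It follows that
\begin{equation}\label{equi}
1\le C\big(|\Phi'|_2+|u|_{4/3}+T^{-1}\big).
\end{equation}

By Plancherel's theorem, $|\Phi'|_2=T^{-1/2}\|\lambda\widehat\Phi\|_{L^2(\mathbb R)}$. The frequencies $|\lambda|>K$ contribute at most $|\Phi''|_2/K\le C/N$. For $|\lambda|\le K$, we apply (\ref{res}) to $(P-\lambda^2)\widehat\Phi=G_0\widehat U+\widehat g$. As $K|g|_2\le C/N$, we get
\begin{equation}\label{freq}
|\Phi'|_2\le C\Big(\frac1N+h^{-\frac{3+m}{2}}|G_0\Phi'|_2+h^{\frac{1+m}{2}}T^{-1/2}\Theta\Big),\quad
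\Theta^2=\int_{-K}^K\lambda^2[\widehat U(\lambda)]_{\lambda^2}^2\,d\lambda .
\end{equation}
For every $n$,
$$
\int_{-K}^K\frac{\lambda^4\,d\lambda}{(1+|\lambda^2-\mu_n|)^2}\le K^3\int_0^\infty\frac{d\mu}{(1+|\mu-\mu_n|)^2}\le2K^3 .
$$
We use in turn the inequalities of Cauchy--Schwarz, Hausdorff--Young (for Hilbert-valued functions) and Minkowski:
$$
\Theta^2\le CK^{3/2}\sum_n\|\Pi_nJ\widehat U\|_{L^4}^2\le CK^{3/2}\sum_n\|\Pi_nJU\|_{L^{4/3}}^2\le CK^{3/2}\|U\|_{L^{4/3}}^2 .
$$
Hence $T^{-1/2}\Theta\le CK^{3/4}T^{1/4}|u|_{4/3}\le CT|u|_{4/3}$. Combining this with (\ref{h}), (\ref{equi}) and (\ref{freq}), we arrive at
$$
1\le C\Big(\frac1N+k^{\frac{\sigma-q}{4}}|Gz|_4+N^2k^{\frac{3\sigma+q}{4}}|u|_{4/3}\Big).
$$
For a large fixed $N$ this is (\ref{obs}), and $T\le N^2k^\sigma$.

Finally, assume (\ref{hautus}). Let $\mu_n$ and $\Pi_n$ be the eigenvalues and eigenprojections of $P$, and let $J=G_0$. Write $v=v_1+v_2$, where $v_1$ collects the components with $|\mu-\mu_n|\le1$. Applying (\ref{hautus}) to $v_1$ gives
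$$
\|v\|\le C\big(\|G_0v\|+\|(P-\mu)v_1\|+\|v_2\|\big).
$$
Since $\min\{1,x^{-2}\}\le2/(1+x)$ for $x\geq 0$, we have
$$
\|(P-\mu)v_1\|^2+\|v_2\|^2\le2\sum_n\frac{\|\Pi_n(G_0f+g)\|^2}{1+|\mu-\mu_n|}\le4[f]_\mu^2+4\|g\|^2 .
$$
This proves (\ref{res}) with $m=-1$.
\end{proof}

\begin{rem}\label{quasi}
For $v\in D(P)$ and $\lambda>0$, the vector $w=(v/(i\lambda),v)$ satisfies
\begin{equation}\label{lift}
\|w\|\ge\|v\|,\qquad\|Gw\|=\|G_0v\|,\qquad(i\lambda-A)w=\Big(0,\frac{(P-\lambda^2)v}{i\lambda}\Big).
\end{equation}
Hence the assumptions (i)--(ii) of Theorem \ref{low} hold as soon as there are $v_n$ with $\|v_n\|\ge c$, $(P-\lambda_n^2)v_n=G_0F_n+R_n$ and
$$
\|G_0v_n\|\le C\lambda_n^{-\frac{\sigma-q}{4}},\qquad\|F_n\|\le C\lambda_n^{1-\frac{3\sigma+q}{4}},\qquad\|R_n\|\le C\lambda_n^{1-\sigma}.
$$
\end{rem}

\section{Some applications}

We say that $p_r$ has the \emph{exact exponent} $\gamma>0$ if:

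\medskip

$\bullet$ $\E_r(t)\asymp t^{-\gamma}$,

$\bullet$ for all $y_0$ in a dense $G_\delta$ subset of $D(A)$, $\limsup_{t\to+\infty}t^{\gamma'}\|y(t)\|^2=+\infty$ for every $\gamma'>\gamma$.

\medskip

\noindent By Theorem \ref{char}, the upper bound then holds on every bounded subset of $D(A)$.

Let $\Omega$ be a bounded domain of $\mathbb R^d$. We denote by $\Delta$ its Dirichlet Laplacian and by $\mu_\Omega$ the first eigenvalue of $-\Delta$. For $a\in L^\infty(\Omega)$, $a\ge0$, we use two conditions.

\medskip

\noindent{\bf (W)} There are $T_0,c>0$ such that all finite energy solutions of $\phi_{tt}=\Delta\phi$ satisfy
$$
\int_0^{T_0}\!\!\int_\Omega a|\phi_t|^2dx\,dt\ge c\,\|(\phi(0),\phi_t(0))\|^2_{H^1_0\times L^2}.
$$

\noindent{\bf (S)} There is $C_0>0$ such that, in $L^2(\Omega)$,
$$
\|\phi\|\le C_0\big(\|(\Delta+\mu)\phi\|+\|\sqrt a\,\phi\|\big),\quad\forall\mu\in\mathbb R,\ \forall\phi\in D(\Delta).
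$$

Condition (W) holds if $\Omega$ is of class $\mathcal C^2$ and $a\ge a_0>0$ on a region satisfying the multiplier condition of Lions \cite{Li}, which is the geometry used in \cite{AO} for coupled waves. Condition (S) is equivalent to the observability of the Schr\"odinger group by $\sqrt a$ in some time \cite[Theorem 5.1]{Mi}. In a rectangle, it holds as soon as $a\ge a_0>0$ on a nonempty open set \cite{Ja}.

By \cite{Ha}, (W) implies that $\phi_{tt}-\Delta\phi+a\phi_t=0$ is exponentially stable. The resolvent of its generator is then bounded on $i\mathbb R$, so that
\begin{equation}\label{gcc}
\|(-\Delta-\lambda^2+i\lambda a)^{-1}\|_{\mathcal L(L^2(\Omega))}\le C/\lambda,\quad\forall\lambda>0.
\end{equation}
In particular (W) implies (S), since the inequality in (S) is obvious for $\mu<\mu_\Omega/2$.

\subsection{Optimal stabilization of bilinear coupled wave equations}

For a real constant $\beta$ with $0<|\beta|<\mu_\Omega$, we consider the problem
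\begin{equation}\label{cw}
\left\{
\begin{array}{ll}
\phi_{tt}-\Delta\phi+\|y\|^{-r}\big(\int_\Omega a|\phi_t|^2dx\big)\,a\,\phi_t+\beta\psi=0&\mbox{in }\Omega\times(0,+\infty),\\[2pt]
\psi_{tt}-\Delta\psi+\beta\phi=0&\mbox{in }\Omega\times(0,+\infty),\\[2pt]
\phi=\psi=0&\mbox{on }\partial\Omega\times(0,+\infty).
\end{array}\right.
\end{equation}
Here $y=(\phi,\psi,\phi_t,\psi_t)$, and we use the energy norm, for which $A$ is skew-adjoint:
$$
\|y\|^2=\int_\Omega\Big(|\nabla\phi|^2+|\nabla\psi|^2+2\beta\re(\phi\bar\psi)+|\phi_t|^2+|\psi_t|^2\Big)dx .
$$
This is the setting (\ref{second}) with
$$
X=L^2(\Omega)^2,\qquad P=\begin{pmatrix}-\Delta&\beta\\ \beta&-\Delta\end{pmatrix},\qquad G_0=\begin{pmatrix}\sqrt a&0\\0&0\end{pmatrix}.
$$

\begin{prop}\label{cwprop}
If (S) holds and $0<|\beta|<\min\{\mu_\Omega,1/C_0\}$, then (\ref{hautus}) holds.
\end{prop}

\begin{proof}
Let $(P-\mu)(\phi,\psi)=(f,g)$. By the symmetry of $\Delta+\mu$,
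$$
\beta\big(\|\psi\|^2-\|\phi\|^2\big)=\langle f,\psi\rangle-\langle\phi,g\rangle,
$$
so that $\|\psi\|\le\|\phi\|+(\|f\|+\|g\|)/|\beta|$. Then (S) gives
$$
\|\phi\|\le C_0\big(\|f-\beta\psi\|+\|\sqrt a\,\phi\|\big)\le C_0\big(2\|f\|+\|g\|+\|\sqrt a\,\phi\|\big)+C_0|\beta|\,\|\phi\| .
$$
The last term can be absorbed, which bounds $\phi$ and hence $\psi$.
\end{proof}

In what follows, $2/(2-r)$ is read as $+\infty$ when $r=2$.

\begin{thm}\label{coupled}
Suppose that (S) holds and that $0<|\beta|<\min\{\mu_\Omega,1/C_0\}$. Put
$$
\gamma(r)=\min\Big\{\frac2{2-r},\ \frac6{2+r}\Big\},\quad0\le r\le2.
$$
Then, for the system (\ref{cw}), we have:
\begin{enumerate}
\item $\E_r(t)=O(t^{-\gamma(r)})$ as $t\to+\infty$.
\item If (W) holds, then $p_r$ has the exact exponent $\gamma(r)$, and $\El(t)\asymp t^{-1}$. In particular,
$$
\E_0(t)\asymp t^{-1},\qquad\E_1(t)\asymp t^{-2},\qquad\E_2(t)\asymp t^{-3/2},\qquad\gamma_2=\tfrac32\gamma_{\rm lin}.
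$$
\end{enumerate}
\end{thm}

\begin{proof}
The first assertion follows from Proposition \ref{cwprop} and Proposition \ref{stat} with $m=-1$.

Assume (W). For $r\le1$ we have $\gamma(r)=2/q$, and the exponent is exact by (\ref{triv}). To treat $r>1$, let $(e_n)$ be an orthonormal basis of $L^2(\Omega)$ with $-\Delta e_n=\lambda_n^2e_n$ and $(\lambda_n)$ nondecreasing. We discard the finitely many $\lambda_n<1$. By Weyl's law, $\lambda_{n+1}/\lambda_n$ is bounded. Put
$$
\phi_n=-\beta(-\Delta-\lambda_n^2+i\lambda_na)^{-1}e_n,\qquad v_n=(\phi_n,e_n).
$$
Then $\|v_n\|\ge1$, $\|\phi_n\|\le C/\lambda_n$ by (\ref{gcc}), and
\begin{equation}\label{cq}
(P-\lambda_n^2)v_n=G_0F_n+R_n,\qquad F_n=-i\lambda_nG_0v_n,\qquad R_n=(0,\beta\phi_n).
\end{equation}
Thus $\|G_0v_n\|+\|R_n\|\le C/\lambda_n$ and $\|F_n\|\le C$. For $\sigma=(2+r)/3$ we have $3\sigma+q=4$ and $\max\{q,r/3\}<1<\sigma\le4/3$. So Remark \ref{quasi} and both assertions of Theorem \ref{low} apply, and the exponent $2/\sigma=6/(2+r)$ is exact.

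It remains to consider $\El$. Theorem \ref{comp}, with $r=2$ and $\sigma=4/3$, gives $\El(t)=O(1/t)$. Conversely, let $w_n=(v_n/(i\lambda_n),v_n)$. By (\ref{lift}) and (\ref{cq}),
$$
\|(i\lambda_n-A+B)w_n\|=\|R_n\|/\lambda_n\le C\lambda_n^{-2}.
$$
By Duhamel's formula, $\|e^{t(A-B)}w_n\|\ge\|w_n\|/2$ for $t\le c\lambda_n^2$. Since $\|w_n\|_{D(A)}\le C\lambda_n\|w_n\|$, we get $\El(c\lambda_n^2)\ge c\lambda_n^{-2}$, and hence $\El(t)\ge c/t$ for $t\geq 1$.
\end{proof}

\begin{rem}
The lower bound on $\El$ only uses (W), so it also holds with $\kappa a$ in place of $a$, for any $\kappa>0$. Thus, in the second assertion, every law $p_r$ with $0<r\le2$ is strictly faster than every constant gain $p\equiv-\kappa$.
\end{rem}

\subsection{Optimal stabilization of a bilinear wave equation}

We now consider
\begin{equation}\label{w}
\left\{
\begin{array}{ll}
\phi_{tt}-\Delta\phi+\|(\phi,\phi_t)\|_{H^1_0\times L^2}^{-r}\big(\int_\Omega a|\phi_t|^2dx\big)\,a\,\phi_t=0&\mbox{in }\Omega\times(0,+\infty),\\[2pt]
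\phi=0&\mbox{on }\partial\Omega\times(0,+\infty).
\end{array}\right.
\end{equation}
This is the setting (\ref{second}) with $X=L^2(\Omega)$, $P=-\Delta$ and $G_0=\sqrt a$. Our model case is
\begin{equation}\label{strip}
\Omega=(-1,1)^2,\qquad c\,b(x_1)^2\le a(x_1,x_2)\le C\,b(x_1)^2,\qquad b(x)=x^{m/2}\,{\bf 1}_{\{x>0\}},
\end{equation}
where $m\ge0$. The vertical rays in the left half of the square never meet the control region.

\begin{prop}\label{stripprop}
Under (\ref{strip}), the hypothesis (\ref{res}) holds with the same $m$.
\end{prop}

\begin{proof}
Let $\Pi_n$ be the projection on the mode $s_n(x_2)=\sin(n\pi(x_2+1)/2)$, and let $\mu_n=(n\pi/2)^2$. Let $J$ be the multiplication by $\sqrt a/b$ on $\{x_1>0\}$ and by $0$ elsewhere. Then $G_0=bJ$, and $b$ commutes with each $\Pi_n$. It is therefore enough to prove that, for all $\xi\in\mathbb R$, the solutions of
$$
-v''-\xi v=bf+g\ \mbox{ in }(-1,1),\qquad v(\pm1)=0,
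$$
satisfy
\begin{equation}\label{1d}
\|v\|\le C\Big(h^{-\frac{3+m}{2}}\|bv\|+h^{\frac{1+m}{2}}(1+|\xi|)^{-1/2}\|f\|+\|g\|\Big).
\end{equation}
Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,+\infty)$, and let $\chi_h(x)=\chi(x/h)$. The function $V=\chi_hv$ vanishes at $-1$ and on $[\frac12,1]$, and
$$
-V''-\xi V=Q:=\chi_h(bf+g)-2(\chi_h'v)'+\chi_h''v .
$$
Hence $V(x)=\int_{-1}^1\Gamma(x,s)Q(s)\,ds$, where
$$
\Gamma(x,s)=\begin{cases}
-{\bf 1}_{\{s>x\}}\,\dfrac{\sin(\sqrt\xi\,(s-x))}{\sqrt\xi}&\mbox{if }\xi\ge-1,\\[8pt]
\dfrac{e^{-\kappa|x-s|}-e^{-\kappa(x+s+2)}}{2\kappa}&\mbox{if }\xi=-\kappa^2,\ \kappa>1,
\end{cases}
$$
and the first quotient is understood as an entire function of $\xi$. In both cases $\Gamma$ is Lipschitz in $s$, with $|\Gamma|\le C(1+|\xi|)^{-1/2}$ and $|\partial_s\Gamma|\le C$. Integrating by parts in the term $(\chi_h'v)'$, we get
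$$
\|V\|_{L^\infty}\le C(1+|\xi|)^{-1/2}\int_0^{2h}b|f|\,dx+C\|g\|+Ch^{-2}\int_h^{2h}|v|\,dx .
$$
By the Cauchy--Schwarz inequality, this is bounded by the right-hand side of (\ref{1d}). Finally, $\|v-V\|\le h^{-m/2}\|bv\|$, which completes the proof.
\end{proof}

\begin{thm}\label{wave}
For the system (\ref{w}), we have:
\begin{enumerate}
\item Under (\ref{strip}), for every $r\in[0,2]$ the law $p_r$ has the exact exponent
$$
\min\Big\{\frac2{2-r},\ \frac{10+4m}{4+2m+r}\Big\}.
$$
In particular, for $a={\bf 1}_{\{x_1>0\}}$ we have $\E_0(t)\asymp t^{-1}$, $\E_1(t)\asymp t^{-2}$ and $\E_2(t)\asymp t^{-5/3}$.
\item For any $\Omega$ and $a$ satisfying (S), $p_r$ has the exact exponent $2/(2-r)$ if $r\le1$, and $\E_r(t)=O(t^{-6/(2+r)})$ if $r\ge1$. Conversely, $\E_1(t)=O(t^{-2})$ implies (S).
\end{enumerate}
\end{thm}

\begin{proof}
{\it Proof of the first assertion.} The upper bound follows from Propositions \ref{stat} and \ref{stripprop}. For $r\le1$ the exponent is exact by (\ref{triv}).

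Let $r>1$. Take $\sigma$ as in (\ref{sigma}), so that $\sigma>1>\max\{q,r/3\}$, and $\vartheta=(1-q)/(5+2m)$. Put
$$
\lambda_n^2=\pi^2+\mu_n,\qquad h=\lambda_n^{-\vartheta}/4,\qquad v_n=\chi_h(x_1)\sin(\pi x_1)\,s_n(x_2).
$$
Then $\|v_n\|\ge c$ and $\|\sqrt a\,v_n\|\le Ch^{(3+m)/2}$. The function $(P-\lambda_n^2)v_n$ is supported in $\{h\le x_1\le2h\}$ and bounded by $C/h$. It can therefore be written as $\sqrt a\,F_n$ with $\|F_n\|\le Ch^{-(1+m)/2}$. By (\ref{h}) with $k=\lambda_n$, Remark \ref{quasi} applies with $R_n=0$. Theorem \ref{low} then shows that the exponent $2/\sigma$ is exact.

\medskip

{\it Proof of the second assertion.} Here (S) is the same as (\ref{hautus}), so the direct part follows from Proposition \ref{stat} and (\ref{triv}).

Conversely, suppose that $\E_1(t)=O(t^{-2})$. To prove (S), it is enough to consider $\mu=\lambda^2\ge\mu_\Omega/2$, with $\lambda>0$, and $\|\phi\|=1$, $\|(\Delta+\mu)\phi\|\le1$. Let $w=(\phi/(i\lambda),\phi)$ and $k=1+\lambda+\lambda^{-1}\le C\lambda$. By (\ref{lift}), $\|w\|\ge1$ and $\|w\|_{D(A)}\le k\|w\|$. We apply Lemma \ref{dual} with $q=1$, $T=Ck$, $z=e^{i\lambda t}w$ and $u=0$. This gives
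$$
1\le C\Big(\|\sqrt a\,\phi\|+\frac k\lambda\|(\Delta+\mu)\phi\|\Big),
$$
which is (S).
\end{proof}

\begin{rem}
For $a={\bf 1}_{\{x_1>0\}}$, the optimal energy decay rate of linear damping is $t^{-4/3}$ (see \cite{St} and Nonnenmacher's appendix to \cite{AL}). For the analogous profile of order $m$ on the torus, the linear exponent is $(4+2m)/(3+m)$ (see \cite{Kl,DK}). The exponent of $p_2$ in Theorem \ref{wave} is $(5+2m)/(3+m)$.
\end{rem}

\begin{rem}
Without any geometric assumption, the rate $(\ln t)^{-2}$ given in \cite{AO} for (\ref{w}) cannot be improved. Let $\Omega$ be a disc and let $a$ vanish near $\partial\Omega$. The classical whispering gallery modes are normalized eigenfunctions $e_n$, with frequencies $\lambda_n\asymp n$, such that $\|\sqrt a\,e_n\|\le Ce^{-c\lambda_n}$. Lemma \ref{dual} and (\ref{lift}), with $u=f=0$, give $\E_r(\varepsilon e^{4c\lambda_n})\ge\varepsilon\lambda_n^{-2}$ for some $\varepsilon>0$. Hence $\E_r(t)\ge c\,(\ln t)^{-2}$ for $t\ge2$ and every $r\in[0,2]$.
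\end{rem}

\end{document}
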